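# Nesterov Momentum Can Slow Policy Gradient Down by a Tower of Exponentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Nesterov momentum improves the asymptotic rate of softmax policy gradient (PG) from $O(1/t)$ to $\tilde O(1/t^2)$. The improved rate sets in after an unquantified number of iterations, so it does not say which method finds a good policy first. We construct two-action MDPs with effective horizon $2n$ and $\mathrm{poly}(n)$ states on which, with exact gradients and uniform initialization: (i) PG is $\varepsilon$-optimal after $\mathrm{poly}(n)/\varepsilon$ iterations; (ii) Accelerated Policy Gradient (APG) keeps a constant sub-optimality gap for a number of iterations that is a **tower of exponentials of height $n/2$**. The value improves monotonically throughout, and the function-value and gradient restart tests never fire. The separation holds for Nesterov and heavy-ball updates under every schedule, in a broad class, that improves the $1/t$ rate by any power of $t$. We also prove that, with a randomly drawn initial state distribution, a tower of explicit height suffices for APG on every finite MDP.

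## 1 Introduction

Policy gradient methods solve reinforcement learning (RL) problems by gradient ascent on the expected return. Under the tabular softmax parameterization, PG with exact gradients converges to an optimal policy (Agarwal et al., 2021) at the asymptotic rate $\Theta(1/t)$ (Mei et al., 2020a). Momentum is the standard way to improve such a rate. Chen et al. (2024) combined PG with Nesterov's (1983) momentum and a function-value restart, and proved an $\tilde O(1/t^2)$ rate for the resulting algorithm, APG.

Their bound applies once the iterates enter a nearly concave region around the optimum. The entry time is shown to be finite, but it is not estimated. There are reasons to expect momentum to help before this time as well. It speeds up the escape from saddle points (Jin et al., 2018), and the restart discards every momentum step that lowers the value. In the experiments of Chen et al., APG also leaves a poor initialization much sooner than PG. This leads to the question studied here: *If PG solves an MDP efficiently, must PG with Nesterov momentum solve it efficiently too?*

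The answer is no, and the slowdown exceeds every fixed iterate of the exponential function. A proof has to overcome three obstacles. (i) *The instance must be easy for PG.* The known hard MDPs of Li et al. (2023) defeat PG itself, so they cannot isolate the effect of momentum. (ii) *The damage must compound.* A single overshoot costs one exponential. To obtain a tower, the recovery from each overshoot must cause a larger one, within a fixed MDP and from the uniform policy. (iii) *The restart must stay inactive.* One restart erases the momentum at every state, and in our construction some states do move against their gradients.

**Our Contributions.** For (i), we use a chain in which an optimal action is never more than slightly disadvantaged, so PG accumulates little error. For (ii), we connect the states so that each advantage changes sign twice, in response to the recoveries of the two preceding states. For (iii), we include many easy states whose steady progress outweighs all adverse motion. The results are as follows.

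- **A polynomial-versus-tower separation** (Theorem 1). On the same two-action MDP, PG has sub-optimality at most $|\mathcal S|^2/t$, whereas APG needs a tower of height $1/(4(1-\gamma))$ iterations to reach accuracy $1/100$.
- **Weaker momentum does not avoid it.** Within a class of schedules ranging from no momentum to Nesterov's, every schedule that attains a rate $O(t^{-1-\kappa})$ on a two-armed bandit, for some $\kappa>0$, suffers the same separation (Proposition 1 and Theorem 1).
- **A finite-time guarantee** (Theorem 2). With high probability over the surrogate initial state distribution, APG is $\varepsilon$-optimal on any finite MDP after a tower of height $O(|\mathcal A|^{|\mathcal S|+1})$ iterations, with an explicit number on top.

## 2 Related Work

**Table 1.** Iterations needed to reach a small constant accuracy with exact softmax gradients. Here $\mathcal M_n$ is the MDP of Section 4.3, and $\mathrm{tow}(h)$ is a tower of twos of height $h$.

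| Algorithm | Instances | Iterations | Reference |
|---|---|---|---|
| PG | worst case, three actions | at least $\lvert\mathcal S\rvert^{2^{\Omega(1/(1-\gamma))}}$ | Li et al. (2023) |
| APG | all MDPs | finite, not quantified | Chen et al. (2024) |
| PG | $\mathcal M_n$ | $O(\lvert\mathcal S\rvert^2)$ | Theorem 1(a) |
| APG and variants | $\mathcal M_n$ | at least $\mathrm{tow}(\Omega(1/(1-\gamma)))$ | Theorem 1(b) |
| APG | all MDPs | at most a tower of explicit height | Theorem 2 |

**Policy Gradient.** Mei et al. (2020b) showed that softmax PG is slow to leave sub-optimal corners of the simplex. Mei and Osband (2026) modify the update to escape them faster. Jordan et al. (2024) observed empirically that large steps cause overcommitment to poor actions. The closest lower bound is the doubly exponential bound of Li et al. (2023). From that work we borrow the idea of a chain along which delays compound, and the use of replicated and booster states to control visitation under a uniform initial distribution. Their delays grow by a fixed power at each stage. Ours are exponentiated, by a mechanism that is absent from PG.

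**Momentum for RL.** Chen et al. (2024) is our starting point. Their Appendix H observes that a displacement made at time $T$ has a cumulative effect of order $T$, and presents this as an obstacle to analyzing the method without restart. We turn this effect into a lower bound that also holds with restart. Wang et al. (2026) show that averaged momentum helps natural policy gradient in KL-regularized bandits, in a parameter range that excludes overshoot.

**Nesterov's Accelerated Gradient.** The function and gradient restart tests are due to O'Donoghue and Candès (2015), and the schedules $(t-1)/(t+r-1)$ are studied by Su et al. (2016). Momentum is known to compare unfavorably with gradient descent in path length (Ryu, 2026) and in some worst-case gradient-norm bounds (Kim and Yun, 2026). We know of no earlier non-elementary separation in iteration count.

## 3 Preliminaries

**Markov Decision Processes.** We consider finite MDPs with state space $\mathcal S$, action space $\mathcal A$ with $|\mathcal A|\ge2$, rewards in $[0,1]$, and discount factor $\gamma\in[0,1)$. The value, action-value and advantage functions of a policy $\pi$ are $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$. For an initial distribution $\mu$, let
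$$D^\pi(s)=\sum_{k\ge0}\gamma^k\Pr(s_k=s\mid s_0\sim\mu,\pi)\ge\mu(s).$$
The performance difference lemma (Kakade and Langford, 2002) states that
$$V^{\pi'}(\mu)-V^\pi(\mu)=\sum_sD^{\pi'}(s)\sum_a\big(\pi'(a|s)-\pi(a|s)\big)Q^\pi(s,a).\tag{1}$$

**Softmax Parameterization.** Let $\pi_\theta(a|s)\propto\exp(\theta_{s,a})$, $J(\theta)=V^{\pi_\theta}(\mu)$ and $J^*=V^*(\mu)$. The function $J$ is $8/(1-\gamma)^3$-smooth, and
$$\frac{\partial J}{\partial\theta_{s,a}}=D^{\pi_\theta}(s)\,\pi_\theta(a|s)\,A^{\pi_\theta}(s,a)\tag{2}$$
(Mei et al., 2020a, Lemmas 1 and 7). PG is the iteration $\theta_{t+1}=\theta_t+\eta\nabla J(\theta_t)$. All algorithms start from the uniform policy $\theta_0=0$.

**Notations.** We write $\sigma(x)=1/(1+e^{-x})$, so that $\frac14e^{-|x|}\le\sigma'(x)\le e^{-|x|}$. We set $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$. The $h$-fold iterated exponential is $\exp^{(h)}$.

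## 4 Methodology

### 4.1 Policy Gradient With Momentum

> **Algorithm 1: Policy gradient with momentum**
>
> **Input:** step sizes $\eta_t$ and momentum coefficients $\beta_t$, with $\beta_0=0$.
> **Initialize:** $\theta_{-1}=\theta_0=0$.
>
> For $t=0,1,2,\dots$:
> 1. Set $\varphi_t=\theta_t+\beta_t(\theta_t-\theta_{t-1})$.
> 2. (Optional restart.) If $J(\varphi_t)<J(\theta_t)$, reset $\varphi_t=\theta_t$.
> 3. Set $\omega_t=\varphi_t$ (Nesterov form) or $\omega_t=\theta_t$ (heavy-ball form; Polyak, 1964).
> 4. Set $\theta_{t+1}=\varphi_t+\eta_{t+1}\nabla J(\omega_t)$.

APG is the Nesterov form with restart, $\beta_t=\frac{t-1}{t+2}$ and $\eta_t=\frac{t}{t+1}\cdot\frac{(1-\gamma)^3}{16}$ for $t\ge1$.

**Definition 1 (Admissible Schedules).** The *memory* of a schedule is $m_t=1/(1-\beta_t)$ for $t\ge1$. The schedule is *admissible* if $m_1=1$ and the increments $m_{t+1}-m_t$ form a nonincreasing sequence in $[0,1/3]$.

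PG has $m_t=1$ and APG has $m_t=(t+2)/3$. Other examples are $\beta_t=(t-1)/(t+r-1)$ with $r\ge3$, and $m_t=((t+2)/3)^\kappa$ with $0<\kappa\le1$.

### 4.2 A Motivating Example

The following discussion is informal. Consider a two-armed bandit with logit difference $x_t$, and suppose that the two rewards are swapped at a large time $T$. With or without momentum, $x_T$ is of order $\log T$, and $x_t$ returns to zero at a time $F$ polynomial in $T$.

The methods differ after time $F$. PG slows down as the softmax saturates, so $|x_t|$ remains logarithmic. With momentum, the logit receives a push of constant size near zero and retains it for about $m_F$ steps. It therefore travels a distance of order $m_F$, which is of order $F$ for APG. The value improves at each of these steps, so no restart occurs.

If the rewards are now swapped back, the better arm has probability $e^{-\Omega(F)}$, and recovery takes $e^{\Omega(F)}$ iterations. In an MDP, changes in downstream values can play the role of the swaps. The recovery of one state can then start the same process at another state, exponentially later.

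### 4.3 The Hard MDP

Fix $\kappa\in(0,1]$ and a large integer $n$, and set
$$\gamma=1-\tfrac1{2n},\qquad\delta=n^{-2},\qquad K=\lceil12/\kappa\rceil,\qquad N_1=n^{5K},\qquad N_2=N_1^{5K}.$$
Let $N_j=1$ for $3\le j\le n$. The MDP $\mathcal M_n$ has levels $1,\dots,n$, where level $j$ contains $N_j$ states. It also has $N_2^3$ *feeder* states and an absorbing terminal state with reward zero. The two actions are *go* and *exit*. A move to level $j$ lands on a uniformly random state of that level.

- **Clocks** (levels $j=1,2$). Go earns $\gamma^j$ and exit earns $0$. Both lead to the terminal state.
- **Gates** (levels $i=3,\dots,n$). Go earns $0$ and moves to level $i-1$. Exit earns $\gamma^i(1-7(i-2)\delta)/2$. It moves to each level $j\le i-2$ with probability $4\delta\gamma^{i-1-j}$, and otherwise terminates.
- **Feeders.** Go earns $1$ and exit earns $0$. Both move to level $j$ with probability $\nu_j=\frac1{2n}+\frac18\mathbb I\{j\in\{1,2,3,n\}\}$.

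We call $\mu$ *regular* if it puts mass at most $1/N_2$ outside the feeders. There are at most $2N_2$ non-feeder states, so the uniform distribution is regular. If $\mu$ is drawn uniformly from the simplex, as in Chen et al. (2024), Markov's inequality shows that it is regular with probability at least $1-2/N_2\ge1-3|\mathcal S|^{-1/3}$.

## 5 Convergence Analysis

This section states the results. The proofs are in Appendices A–D.

### 5.1 Which Schedules Accelerate

**Proposition 1 (Rate on a Two-Armed Bandit).** *Run Algorithm 1 on the bandit with rewards $1$ and $0$, using an admissible schedule and step sizes $\eta_t\in[\eta/4,\eta]$, where $\eta\le1/200$. Then, with absolute implied constants,*
$$J^*-J(\theta_t)=\Theta\Big(\frac1{1+\eta\,t\,m_t}\Big).$$

Thus an admissible schedule attains the rate $O(t^{-1-\kappa})$ on this bandit exactly when $m_t\ge c_0t^\kappa$ for some $c_0>0$.

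### 5.2 A Tower Separation From PG

Let $t_j$ be the first time at which level $j$ has made a constant amount of progress; the formal definition is in Appendix C. The lower bound rests on two facts about the iteration without restart.

**Lemma 1 (Compounding Delays; Informal).** *Soon after time $t_j$, gate $j+2$ switches to exit and overshoots. Consequently $t_{j+2}>\exp(t_j^{\kappa/2}/3)$.*

**Lemma 2 (Inactive Restarts; Informal).** *Every momentum step gains at least as much value at level $1$ as it loses at all the gates together.*

**Theorem 1 (Polynomial Versus Tower).** *Fix $\kappa\in(0,1]$ and $c_0>0$, and let $n$ be sufficiently large. Consider $\mathcal M_n$, which has two actions and $n^{O(1/\kappa^2)}$ states, with any regular $\mu$. Let $(1-\gamma)^3/8\le\eta\le1/200$.*

*(a) PG with step size $\eta$ satisfies $J^*-J(\theta_t)\le|\mathcal S|^2/t$ for all $t\ge1$.*

*(b) Run Algorithm 1 in either form, with or without restart, using any step sizes $\eta_t\in[\eta/4,\eta]$ and any admissible schedule with $m_t\ge c_0t^\kappa$. Then*
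$$J^*-J(\theta_t)>\frac1{100}\qquad\text{for all }t\le\mathrm{tow}(\lceil n/2\rceil).$$

*(c) Every run in (b) satisfies, for all $t$,*
$$J(\varphi_t)\ge J(\theta_t),\qquad J(\theta_{t+1})\ge J(\theta_t),\qquad\langle\nabla J(\omega_t),\theta_{t+1}-\theta_t\rangle\ge0,$$
*where $\varphi_t$ is the point computed in Step 1.*

APG is the case $\kappa=1$, $c_0=1/3$ and $\eta=(1-\gamma)^3/8$.

**Remark 1.** Theorem 1 is consistent with an asymptotic $\tilde O(1/t^2)$ rate. It shows that such a rate may become informative only after a non-elementary number of iterations. The usual measures of difficulty are benign on $\mathcal M_n$. Go is the unique optimal action at each non-terminal state, its optimal action-value gap is at least $1/5$, and the distribution mismatch coefficient is at most $|\mathcal S|$ for uniform $\mu$.

**Remark 2.** By (c), the lower bound also holds with either adaptive restart test of O'Donoghue and Candès (2015), whether or not a restart resets the iteration counter. It does not cover scheduled or speed-based restarts, or the clipped variant with exponentially growing step sizes in Chen et al. (2024).

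### 5.3 A Finite-Time Guarantee for APG

**Theorem 2 (A Tower Suffices).** *There is an absolute constant $C$ with the following property. Consider any finite MDP and any $\varepsilon,\xi\in(0,1)$, and draw $\mu$ uniformly from the simplex. With probability at least $1-\xi$, APG satisfies $J^*-J(\theta_t)\le\varepsilon$ for all*
$$t\ge\exp^{(h)}(Y),\qquad h=2|\mathcal A|^{|\mathcal S|+1},\qquad Y=\Big\lceil\Big(\frac{2|\mathcal A|^{|\mathcal S|}}{(1-\gamma)\varepsilon\xi}\Big)^{C}\Big\rceil.$$

**Remark 3.** Together, Theorems 1 and 2 show that the worst-case complexity of APG is of tower type. The heights do not match: the lower one is a power of $|\mathcal S|$, and the upper one is exponential in $|\mathcal S|$.

## 6 Concluding Remarks

The memory $m_t$ improves the asymptotic error of softmax PG by a factor of order $m_t$. The same memory carries a logit a distance proportional to $m_t$ after a late change of action, and reversing that change takes time exponential in this distance. An MDP can repeat this effect a number of times proportional to its horizon while remaining easy for PG.

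Our construction is asymptotic, and we have not optimized the degree of its polynomial size. It remains open to determine the exact height of the tower, and whether the separation persists with sampled gradients.

---

# Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend at most on $\kappa$ and $c_0$, and they are absolute in Appendices A.1 and D. The integer $n$ is large compared with these constants. Time intervals consist of integers.

## A Supporting Lemmas

### A.1 Useful Properties of Scalar Momentum

Fix an admissible schedule, and write $B(s,t)=\prod_{k=s}^{t-1}\beta_k$ for $1\le s\le t$.

**Lemma 3.** *For $1\le s\le t$:*

1. *$m_s\le m_t\le(t/s)m_s$ and $m_t\le(t+2)/3\le t$.*
2. *$B(s,t)\le(s/t)^3$.*
3. *$\sum_{k\ge s}B(s,k)\le\frac32m_s$.*
4. *$\sum_{k=1}^tB(k,t)\ge\frac34m_t$.*

*Proof.* The increments are nonincreasing and at most $m_1$, so $m_t\ge t(m_{t+1}-m_t)$. Hence $m_t/t$ is nonincreasing, and the rest of item 1 is immediate.

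Item 1 gives $\beta_k\le(k-1)/(k+2)$. For $s<t$ it follows that $B(s,t)\le(s^3-s)/(t^3-t)\le(s/t)^3$.

For item 3, note that $m_k-\beta_km_{k+1}\ge2/3$. Multiply by $B(s,k)$ and sum the telescoping series.

The sum $\tau_t$ in item 4 satisfies $\tau_1=1$ and $\tau_{t+1}=1+\beta_t\tau_t$. By induction, $\tau_{t+1}\ge\frac34(m_t+\frac13)\ge\frac34m_{t+1}$. ∎

We study the recursion
$$v_{t+1}=\beta_tv_t+f_t,\qquad x_{t+1}=x_t+v_{t+1},\qquad x_0=v_0=0,\tag{3}$$
and call $v_t$ the velocity and $f_t$ the force. Let $y_t=x_t+\beta_tv_t$ in the Nesterov form and $y_t=x_t$ in the heavy-ball form.

Unrolling (3) and using Lemma 3 gives, for $1\le s\le t$,
$$x_t=x_s+hv_s+\sum_{k=s}^{t-1}g_kf_k,\qquad0\le h\le\tfrac32m_s,\qquad1\le g_k\le\tfrac32m_{k+1},\tag{4}$$
where $g_k=\sum_{l=k+1}^tB(k+1,l)$. The formula also holds for $s=0$, without the term $hv_s$. If $v_t\ge0$ and $f_t\ge0$, then in both forms
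$$y_{t+1}\ge x_{t+1}\ge y_t+f_t.\tag{5}$$

**Lemma 4 (Bounded Velocity).** *If $|f_t|\le4\eta\sigma'(y_t)$ for all $t$ and $\eta\le1/200$, then $|v_t|\le1$ for all $t$.*

*Proof.* Suppose that $|v_k|\le1$ for $k\le t$. Then $|f_k|\le11\eta e^{-|x_k|}$ for these $k$. By symmetry, it suffices to treat the case $v_{t+1}>1/2$.

Let $s\le t$ be the last index with $v_s\le1/2$. The points $x_s,\dots,x_t$ increase in steps larger than $1/2$, so
$$\sum_{k=s}^te^{-|x_k|}\le\frac2{1-e^{-1/2}}<6.$$
Therefore $v_{t+1}\le\frac12+66\eta\le1$. ∎

**Lemma 5 (Logarithmic Drift).** *Suppose that $|v_t|\le1$ for all $t$, and that $f_t=a_te^{-|x_t|}$ with $0\le a_t\le\bar a\le1$ for $t<T$. Then $v_t\ge0$ for $t\le T$, and the following hold for $1\le t\le T$.*

*(a) If $a_k\ge\underline a$ for all $k<t$, then*
$$v_t\ge\tfrac34\underline a\,m_te^{-x_t},\qquad e^{x_t}\ge1+\tfrac38\underline a\,t\,m_t.$$

*(b) If $\rho\ge1$ and $e^{x_k}\ge\bar a\,k\,m_k/\rho$ for all $1\le k\le T$, then*
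$$v_t\le\frac{5\rho}{t+2},\qquad e^{x_t}\le e^{5\rho}(1+\bar a\,t\,m_t).$$

*Proof.* The forces are nonnegative, so $x_t$ is nonnegative and nondecreasing up to time $T$.

(a) Item 4 of Lemma 3 gives $v_k\ge\frac34\underline a\,m_ke^{-x_{k-1}}$ for $1\le k\le t$. This proves the first claim and shows that $e^{x_k}-e^{x_{k-1}}\ge\frac34\underline a\,m_k$. Sum over $k$, using $m_k\ge km_t/t$.

(b) The velocity bound holds at $t=1$. For $1\le t<T$ we have $f_t\le3\rho/((t+2)m_t)$. By induction and $m_t\le(t+2)/3$,
$$v_{t+1}\le\frac{5\rho-2\rho/m_t}{t+2}\le\frac{5\rho-6\rho/(t+2)}{t+2}\le\frac{5\rho}{t+3}.$$
Now let $\ell=\ln(1+\bar a\,t\,m_t)$. If $x_t>\ell$, let $s$ be the first time with $x_s>\ell$. Then $x_s\le\ell+1$, and (4) gives
$$x_t\le\ell+1+\tfrac52\rho+\tfrac32t\,m_t\bar a\,e^{-\ell}\le\ell+5\rho.\qquad∎$$

**Proof of Proposition 1.** The logit difference follows (3) with $f_t=2\eta_{t+1}\sigma'(y_t)$. Its velocity is nonnegative, so no restart occurs. By Lemma 4, $f_t=a_te^{-x_t}$ with $c\eta\le a_t\le6\eta$. Lemma 5(a), followed by Lemma 5(b) with $\rho=O(1)$, gives $e^{x_t}=\Theta(1+\eta tm_t)$. The sub-optimality gap is $1/(1+e^{x_t})$. ∎

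### A.2 Useful Properties of the Hard MDP

Fix a policy, and let $p_s$ be the probability of go at state $s$. We write $p_i$ for this probability at gate $i$. Define the *loss* $R_j$ by writing the average value of level $j$ as $\gamma^j(1-R_j/2)$. For $i\ge2$, put
$$E_i=1+\delta\sum_{j=1}^{i-2}(4R_j-1),\qquad Z_i=E_i-R_i.$$

At a clock level, $R_j$ is the average of $2(1-p_s)$. At gate $i$, substituting the rewards and transitions gives
$$Q(i,\mathrm{go})=\gamma^i(1-R_{i-1}/2),\qquad Q(i,\mathrm{exit})=\gamma^i(1-E_i/2).$$
Set $\Delta_i=E_i-R_{i-1}$ for gates and $\Delta_1=\Delta_2=2$. At every state $s$ of level $j$ we then have $Q(s,\mathrm{go})-Q(s,\mathrm{exit})=\gamma^j\Delta_j/2$. For $i\ge3$,
$$R_i=p_iR_{i-1}+(1-p_i)E_i=R_{i-1}+(1-p_i)\Delta_i,\qquad Z_i=p_i\Delta_i,\tag{6}$$
$$\Delta_i=\delta(4R_{i-2}-1)+Z_{i-1}.\tag{7}$$
By induction, $R_i\in[0,2]$, $E_i\in[1-1/n,1+7/n]$ and $|\Delta_i|\le2$. Always choosing go makes every loss zero, so it is optimal.

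**Lemma 6.** *Suppose that $R_2\le1$. For every gate $i$:*

*(a) If $R_{i-1}\le3/4$, then $\Delta_i\ge1/5$.*

*(b) If $R_i\le3/4$, then $R_{i-1}\le3/4$ and $p_i\ge1/10$.*

*(c) We have $\Delta_i\ge-\delta$. If $R_{i-2}>3/4$, then $\Delta_i\ge\delta$.*

*Proof.* Parts (a) and (b) follow from (6) and $E_i\ge19/20$.

Part (c) holds for $i=3$ by (7), since $Z_2=1-R_2\ge0$. Let $i\ge4$. If $R_{i-2}\le3/4$, then $Z_{i-1}\ge0$ by (a), so $\Delta_i\ge-\delta$. Otherwise, $Z_{i-1}\ge-\delta$ by induction, so $\Delta_i\ge2\delta-\delta$. ∎

The gradient at a clock always favors go. Hence $R_1,R_2\le1$ along every run considered below, and Lemma 6 applies.

For a state $s$ of level $j$, define its *weight* $w(s)=\gamma^jD^\pi(s)$. For regular $\mu$ and every policy,
$$\frac{\nu_j}{4N_j}\le w(s)\le\frac2{N_j}.\tag{8}$$
The lower bound counts direct arrivals from the feeders, using $\gamma^n\ge1/2$ and $\gamma\,\mu(\text{feeders})\ge1/2$. For the upper bound, a trajectory visits each level at most once, and transitions enter a level uniformly. Thus $D^\pi(s)\le\mu(s)+1/N_j\le2/N_j$.

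Counting only the direct moves from the feeders to level $n$, where $\nu_n\ge1/8$, also gives
$$J^*-V^\pi(\mu)\ge R_n/64.\tag{9}$$

## B Convergence Rate of PG on the Hard MDP

**Proof of Theorem 1(a).** At a given state, let $x_t$ be the logit of go minus the logit of exit. By (2), $x_{t+1}-x_t=b_t\sigma'(x_t)$. Here $b_t=\eta w(s)\Delta_j$ at level $j$, and $b_t=2\eta\mu(s)$ at a feeder.

Let $\Psi(x)=2x+2\sinh x$, so that $\Psi'=1/\sigma'$. Since $|x_{t+1}-x_t|\le\eta$,
$$\Psi(x_{t+1})-\Psi(x_t)=\lambda_tb_t\quad\text{for some }\lambda_t\in[1/2,2].$$
Moreover, $1-\sigma(x)\le3/\Psi(x)$ whenever $\Psi(x)>0$.

By (8), every clock has $\Psi(x_t)\ge\eta t/(32N_2)$. At gate $i$, Lemma 6 shows that each increment of $\Psi$ is at least $-4\eta\delta$. The increment is at least $\eta/(80n)$ when $R_{i-1}\le3/4$. Define
$$T_2=\lceil384\,nN_2/\eta\rceil,\qquad T_i=\big\lceil(1+320/n)T_{i-1}+960\,n^2/\eta\big\rceil.$$

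We claim that $R_i\le i/(2n)$ for $t\ge T_i$. This holds for $i=2$. If it holds for $i-1$, then gate $i$ satisfies, for $t\ge T_i$,
$$\Psi(x_t)\ge\frac{\eta(t-T_{i-1})}{80n}-4\eta\delta T_{i-1}\ge12n+\frac{\eta(t-T_i)}{80n}.$$
Hence $1-p_i\le1/(4n)$, and (6) completes the induction.

Since $(1+320/n)^n\le C$, we have $T_n\le Cn^3N_2/\eta$. For $t\ge2T_n$, every clock and gate has $1-p_s\le CnN_2/(\eta t)$, and every feeder has $\mu(s)(1-p_s)\le3/(\eta t)$. The optimal action-value gaps are at most $1$. By (1) and (8),
$$J^*-J(\theta_t)\le\sum_{s\text{ non-terminal}}D^{\pi_{\theta_t}}(s)(1-p_s)\le\frac{Cn^2N_2+3N_2^3}{\eta t}\le\frac{|\mathcal S|^2}t,$$
where we used $\eta\ge1/(64n^3)$. For $t<2T_n$, the gap is at most $2\le|\mathcal S|^2/t$. ∎

## C The Tower Lower Bound

We analyze Algorithm 1 without restart, under the hypotheses of Theorem 1(b). Lemma 2 will show that enabling the restart does not change the iterates.

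The quantities $p(t)$, $R_j(t)$, $\Delta_j(t)$ and $Z_j(t)$ are evaluated at $\omega_t$. At each state of level $j$, the logit difference follows (3), with $p(t)=\sigma(y_t)$ and $f_t=\eta_{t+1}w(s)\Delta_j(t)\sigma'(y_t)$. Lemma 4 gives $|v_t|\le1$. Together with (8), this yields
$$f_t=a_te^{-|x_t|},\qquad a_t=\alpha_t\Delta_j(t),\qquad\frac{c\eta\nu_j}{N_j}\le\alpha_t\le\frac{6\eta}{N_j}.\tag{10}$$
In particular $|a_t|\le1$. Recall also that $\eta\ge cn^{-3}$. Define
$$t_j=\min\{t:R_j(t)\le3/4\},\qquad H_j=\exp\big(t_j^{\kappa/2}/3\big),$$
$$u_1=t_1,\qquad u_j=\max\{t_j,e^{n^4}\}\quad(j\ge2).$$

We use two properties. The first says that level $j$ improves steadily from time $t_j$ on. The second says that level $j+1$ hardly affects (7) during this improvement. The integer $C_0\ge2$ is a constant fixed in Lemma 7.

**Property $\mathsf P_j$.** The time $t_j$ is finite, and for all $t\ge t_j$:

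- (P1) Every state of level $j$ has $v_t\ge0$, $\Delta_j(t)\ge1/5$ and $p(t)\ge1/10$.
- (P2) We have $R_j(t+1)\le R_j(t)$. If $R_j(t)>1/8$, then $R_j(t+1)\le R_j(t)-u_j^{-3}$.
- (P3) If $t\ge C_0t_j$, then $R_j(t)\le1/8$.

**Property $\mathsf Q_j$.** We have $|Z_{j+1}(t)|\le u_j^{-4}$ for $t_j\le t\le u_j^K$.

The induction hypothesis $\mathsf I_j$ states that $\mathsf P_1,\dots,\mathsf P_{j+1}$ and $\mathsf Q_j$ hold, that $t_1\le\dots\le t_{j+1}$, and that
$$u_j^K<t_{j+1},\qquad u_{j+1}^K\le H_j.\tag{11}$$

### C.1 The Clocks

**Lemma 7.** *Hypothesis $\mathsf I_1$ holds, and $t_1^{\kappa/2}\ge n^{10}$. Moreover, $0\le Z_2(t)\le u_1^{-4}$ for all $t\le u_1^K$, and every state of level $1$ satisfies*
$$v_te^{-x_t}\ge\frac{cN_1}{t^2m_t}\qquad\text{for }t\ge t_1.\tag{12}$$

*Proof.* Let $j\in\{1,2\}$ and $z_t=\eta tm_t/N_j$. At each state of level $j$, the coefficient $a_t$ lies between $c\eta/N_j$ and $12\eta/N_j$. Lemma 5, with $\rho=O(1)$, gives
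$$1+cz_t\le e^{x_t}\le C(1+z_t).$$
By (4) and (5), we also have $0\le x_t\le y_t\le x_{t+1}\le Cz_t$ for $t\ge1$. Therefore $R_j(0)=1$ and
$$1-Cz_t\le R_j(t)\le C/z_t\qquad(t\ge1).\tag{13}$$

It follows that $z_{t_j}\ge c$. Since $z_{kt}\ge kz_t$ for positive integers $k$, (P3) holds for a suitable constant $C_0$. Since $\eta t/N_j\le z_t\le t^2/N_j$, we also get
$$N_j^{1/3}\le t_j\le N_j^2.$$
In particular, $t_1^{\kappa/2}\ge n^{5K\kappa/6}\ge n^{10}$ and $u_2=e^{n^4}$.

Property (P1) is immediate. By (5) and $p(t)\ge1/2$,
$$p(t+1)-p(t)\ge c(\eta/N_j)(1-p(t))^2.$$
Averaging over the level and applying Jensen's inequality gives $R_j(t)-R_j(t+1)\ge c(\eta/N_j)R_j(t)^2$. Since $z_{t_j}\ge c$, we have $\eta/N_j\ge ct_j^{-2}$. This proves (P2).

For $t\le u_1^K\le N_1^{2K}$, (13) gives
$$0\le Z_2(t)\le Ct^2/N_2\le CN_1^{-K}\le u_1^{-4}.$$
This proves $\mathsf Q_1$ and $t_2>u_1^K$. Also $u_2^K=e^{Kn^4}\le e^{n^{10}/3}\le H_1$, so $\mathsf I_1$ holds.

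Finally, at level $1$ and for $t\ge t_1$ we have $e^{x_t}\le Cz_t$. Lemma 5(a) yields
$$v_te^{-x_t}\ge\frac{c\,\eta\,m_t}{N_1z_t^2}=\frac{cN_1}{\eta t^2m_t},$$
which implies (12). ∎

### C.2 The Gates

**Lemma 1 (Compounding Delays; Formal).** *Let $1\le j\le n-2$, and suppose that $\mathsf I_j$ holds. Then $\mathsf I_{j+1}$ holds and $t_{j+2}>H_j$. Moreover, whenever gate $j+2$ has $v_t\Delta_{j+2}(t)<0$, we have $t\ge t_1$ and*
$$|v_t|e^{-|x_t|}\le\frac{Cn^9}{t^2m_t}.\tag{14}$$

*Proof.* Write $i=j+2$, $u=u_j$, $L=t_j^{\kappa/2}$ and $H=H_j=e^{L/3}$. By Lemma 7, $u\ge t_j\ge n^{20}$ and $L\ge n^{10}$. Unless stated otherwise, $x$, $v$, $a$, $p$ and $\Delta$ refer to gate $i$.

**Step 1: The first change of sign.** For $t<t_j$, Lemma 6(c) gives $\Delta(t)\ge\delta$. By (7) and $\mathsf Q_j$,
$$|\Delta(t)-\delta(4R_j(t)-1)|\le u^{-4}\qquad(t_j\le t\le u^K).\tag{15}$$
Let $T$ be the first time with $\Delta(T)<0$, and let $T'$ be the first time with $R_j(T')\le\frac14-\delta$. By $\mathsf P_j$ and (15),
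$$t_j\le T\le T'\le C_0t_j,\qquad\Delta(t)\le-3\delta^2\quad\text{on }[T',u^K].$$

For $T\le t<T'$ we have $R_j(t)>\frac14-\delta>\frac18$. Hence (15) and (P2) give $\Delta(t)\ge-5\delta^2$ and
$$\Delta(t+1)\le\Delta(t)-4\delta u^{-3}+2u^{-4}<\Delta(t).$$
Thus $\Delta$ is nonnegative before $T$ and negative throughout $[T,u^K]$.

**Step 2: The logit is logarithmic at time $T$.** By (10), for $t<t_j$,
$$a_t\ge\underline a:=c\eta\nu_i\delta\ge cn^{-6}.$$
For $t<T$ we have $0\le a_t\le\bar a$, where we take $\bar a=12\eta$ if $j\ge2$. If $j=1$, we take $\bar a=24\eta\delta$. This is valid because (7) and Lemma 7 give $\Delta_3(t)\le4\delta$ for $t\le u^K$.

Apply Lemma 5(a) up to time $t_j$. The logit is nondecreasing until $T\le C_0t_j$, so item 1 of Lemma 3 extends the resulting bound to
$$e^{x_t}\ge c\,\underline a\,t\,m_t\qquad(1\le t\le T).\tag{16}$$
In particular $x_T\ge1$.

Lemma 5(b) now applies with $\rho=C\bar a/\underline a$. For $j=1$ we have $\rho\le C$, because $\nu_3\ge1/8$. For $j\ge2$ we have $\rho\le Cn^3$ and $u\ge e^{n^4}$. In both cases $e^{8\rho}\le u^{1/2}$. Setting $X=x_T+\frac32m_Tv_T$, we obtain
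$$0\le v_T\le Cn^3/T,\qquad e^X\le e^{8\rho}(1+T^2)\le u^3.\tag{17}$$

**Step 3: The logit crosses zero.** For $T\le t<T'$, Step 1 gives $|a_t|\le C\eta\delta^2\le C\underline a/n$. Apply (4) from time $T$. As long as the logit remains at least $x_T-1$, the forces on this interval contribute in absolute value at most
$$\tfrac32T'm_{T'}\cdot\frac{C\underline a}n\,e^{1-x_T}\le\frac Cn<1,$$
by (16). Since $v_T\ge0$, induction gives $x_t\ge x_T-1\ge0$ on $[T,T']$.

On $[T',u^K]$ we have $a_t\le-c\eta\delta^2/n\le-n^{-9}$. By (4), $x_t\le X$ on $[T,u^K]$. Hence, for $t\in[T',u^K]$, if the logit has been nonnegative on $[T',t)$, then
$$x_t\le3\ln u-(t-T')\,n^{-9}u^{-3}.$$
The right side is negative at $t=u^4$. The first time $F$ with $x_F<0$ therefore satisfies
$$T'<F\le u^4,\qquad2F\le u^K<t_{j+1}\le H.$$

**Step 4: The gate overshoots and freezes.** We have $v_F<0$ and $-1\le x_F<0$, so $f_F\le-n^{-9}/e$. All forces on $[F,2F]$ are negative. The sequence $\beta_t$ is nondecreasing and $F\ge m_F$, so (4) gives
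$$x_{2F}\le-\frac{n^{-9}}e\sum_{l=0}^{F-1}\beta_F^l\le-cn^{-9}m_F\le-cn^{-9}t_j^\kappa\le-L.$$
Also $-1\le v_{2F}<0$ and $x_{2F}\ge-F-1$. In particular $L\le F+1$.

Apply (4) from time $2F$. As long as the logit remains at most $1-L$, the forces at times in $[2F,H-1]$ contribute in absolute value at most $\frac32H^2e^{1-L}<1$, whatever their signs. The velocity term lies in $[-F-1,0]$. By induction,
$$-3F\le x_t\le1-L\qquad(2F\le t\le H).\tag{18}$$

On $[t_{j+1},H]$ we therefore have $p(t)\le e^{2-L}$. By (6) and (11),
$$|Z_i(t)|\le2e^2H^{-3}\le u_{j+1}^{-4}\qquad(t_{j+1}\le t\le H),$$
which proves $\mathsf Q_{j+1}$. Lemma 6(b) rules out $R_i(t)\le3/4$ both for $t<t_{j+1}$ and on $[t_{j+1},H]$. Thus
$$t_i>H\ge u_{j+1}^K.\tag{19}$$

**Step 5: The gate recovers.** For $t\ge t_{j+1}$, property $\mathsf P_{j+1}$ and Lemma 6(a) give $\Delta(t)\ge1/5$. Hence $a_t\ge n^{-5}$. The estimates of Step 4 for the velocity term and the earlier forces then give
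$$x_t\ge-3F+\sum_{k=t_{j+1}}^{t-1}f_k\qquad(t\ge t_{j+1}).\tag{20}$$

We next bound the downstream loss. Consider any state of a level at most $j+1$, at a time $t\ge t_{j+1}$. By (P1) and (10), its logit is at least $-4$, its velocity is nonnegative, and its coefficient is at least $n^{-5}/N_2$. The exponential of its logit thus increases by at least $cn^{-5}/N_2$ per step. For $t>t_{j+1}$, its exit probability is therefore at most $Cn^5N_2/(t-t_{j+1})$. By (11), $H-t_{j+1}\ge e^{n^4}$. Summing (6) over the levels gives
$$R_{j+1}(t)\le1/16\qquad(t\ge H).\tag{21}$$

If $t\ge H$ and $x_t\ge1$, then $p(t)\ge1/2$, and (6) and (21) give $R_i(t)\le3/4$. So for $H\le t<t_i$ we have $-3F\le x_t<1$ and $f_t\ge n^{-5}e^{-3F}$. By (20),
$$t_i\le H+2+(3F+1)\,n^5e^{3F}\le\exp(u^5).$$
Since $t_{j+1}^{\kappa/2}\ge u^{K\kappa/2}\ge u^6$, it follows that
$$u_i^K\le\exp(Ku^5)\le\exp(u^6/3)\le H_{j+1}.$$
Together with (19), this proves (11) for the index $j+1$.

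**Step 6: Property $\mathsf P_i$.** By Lemma 6(b), $p(t_i)\ge1/10$. Hence $x_{t_i}\ge-4>x_{t_{j+1}}$, and the velocity is positive at some time in $(t_{j+1},t_i]$. All forces from $t_{j+1}$ on are positive, so it stays positive. By (5), $p(t)$ is nondecreasing for $t\ge t_i$. This proves (P1).

For $t\ge t_i$, all the losses $R_k$ with $k<i$ are nonincreasing. Therefore (6) gives
$$R_i(t+1)\le R_i(t)-\big(p(t+1)-p(t)\big)\Delta(t).$$
If $R_i(t)>1/8$, then (6) and (21) imply $1-p(t)\ge1/32$. Since also $p(t)\ge1/10$, we have $|x_t|,|y_t|\le5$. By (5), $R_i$ then decreases by at least $cn^{-5}\ge u_i^{-3}$. This proves (P2).

It also shows that $R_i\le1/8$ after at most $Cn^5\le t_i$ further steps, which proves (P3). Thus $\mathsf I_{j+1}$ holds.

**Step 7: Motion against the gradient.** Before time $T\ge t_1$, both $v_t$ and $\Delta(t)$ are nonnegative. Suppose that $v_t\Delta(t)<0$ at some $t\ge T$. There are three cases.

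- *Case $T\le t\le2F$.* The forces are negative, so $v_t>0$ implies that the velocity was positive throughout $[T,t]$. Hence $x_t\ge x_T$ and $v_t\le(T/t)^3v_T$. By (16), (17) and $T/m_T\le t/m_t$,
$$v_te^{-x_t}\le\Big(\frac Tt\Big)^3\frac{Cn^3}T\cdot\frac{Cn^6}{Tm_T}\le\frac{Cn^9}{t^2m_t}.$$
- *Case $2F<t\le t_{j+1}$.* By (18), $|v_t|e^{-|x_t|}\le eH^{-3}\le et^{-3}$.
- *Case $t>t_{j+1}$.* The forces are positive, so $v_t<0$ implies that the velocity was negative throughout $[t_{j+1},t]$. Hence $x_t\le1-L$ and $|v_t|\le(t_{j+1}/t)^3$. Again $|v_t|e^{-|x_t|}\le et^{-3}$.

Since $m_t\le t$, each case gives (14). ∎

### C.3 The Restart Is Never Triggered

**Lemma 2 (Inactive Restarts; Formal).** *The iterates without restart satisfy the three inequalities of Theorem 1(c).*

*Proof.* Let $\chi_s=Q^{\pi_{\omega_t}}(s,\mathrm{go})-Q^{\pi_{\omega_t}}(s,\mathrm{exit})$. We first show that, for every policy $\pi$,
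$$\sum_sD^\pi(s)\,\chi_s\big[\sigma(x_{t,s}+\beta_tv_{t,s})-\sigma(x_{t,s})\big]\ge0.\tag{22}$$

The feeders and clocks contribute nonnegative terms, and the terminal state contributes zero. The term of a state in level $j$ equals $\beta_tw(s)\Delta_j(t)v_{t,s}e^{-|x_{t,s}|}$, multiplied by a factor in $[c,C]$.

By Lemmas 7 and 1, no term is negative when $t<t_1$. For $t\ge t_1$, we use (8), (12) and (14). The sum in (22) is then at least
$$\frac{\beta_t}{t^2m_t}\big(cN_1-Cn^{10}\big)\ge0.$$

By (1), the difference $J(\varphi_t)-J(\theta_t)$ is the sum in (22), with $\pi=\pi_{\theta_t}$ in the Nesterov form and $\pi=\pi_{\varphi_t}$ in the heavy-ball form. This proves the first inequality.

The force at $s$ has the sign of $\chi_s$. In the Nesterov form, (1) therefore gives $J(\theta_{t+1})\ge J(\varphi_t)$. In the heavy-ball form, it shows that $J(\theta_{t+1})-J(\theta_t)$ is at least the sum in (22) with $\pi=\pi_{\theta_{t+1}}$. This proves the second inequality.

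Finally, $\langle\nabla J(\omega_t),\varphi_t-\theta_t\rangle$ is the sum in (22) with $\pi=\pi_{\omega_t}$ and each bracket replaced by $\beta_tv_{t,s}\sigma'(y_{t,s})$. The same estimates show that it is nonnegative. Adding $\eta_{t+1}\|\nabla J(\omega_t)\|^2$ gives the third inequality. ∎

### C.4 Putting Everything Together

**Proof of Theorem 1(b) and (c).** By Lemma 2, the runs with and without restart coincide, and (c) holds.

Lemmas 7 and 1 give $t_{j+2}>\exp(t_j^{\kappa/2}/3)$ for $1\le j\le n-2$. Put $\ell_j=t_j^{\kappa/4}$, so that $\ell_j\ge n^5$. Then
$$\ell_{j+2}\ge\exp(\kappa\ell_j^2/12)\ge2^{\ell_j},$$
and hence $t_n>\ell_n\ge\mathrm{tow}(\lceil n/2\rceil)$.

For $t<t_n$ we have $R_n(t)>3/4$. In both forms $J(\theta_t)\le J(\omega_t)$. Therefore (9) yields
$$J^*-J(\theta_t)\ge\frac3{256}>\frac1{100}.\qquad∎$$

## D The Tower Upper Bound

The notation of this appendix is independent of Appendices B and C. We make two ideas from the asymptotic analysis of Chen et al. (2024, Appendix C) quantitative. One is rounding to deterministic policies whose values are separated by a random $\mu$. The other is the persistence of an ordering between logits, which originates in Agarwal et al. (2021).

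Write $S=|\mathcal S|$, $A=|\mathcal A|$, $\Gamma=1/(1-\gamma)$, $\eta=1/(8\Gamma^3)$ and $\mu_{\min}=\min_s\mu(s)$. The step sizes of APG lie in $[\eta/4,\eta]$. Let $J_t=J(\omega_t)$ and $G_t=\|\nabla J(\omega_t)\|_2$. Smoothness and the restart give
$$J_{t+1}\ge J(\theta_{t+1})\ge J_t+\tfrac\eta8G_t^2.\tag{23}$$

### D.1 How Long an Advantage Can Persist

**Lemma 8.** *Let $\mu_{\min}>0$, $0<\varepsilon_1\le1$ and $\ell=\ln(2A\Gamma/\varepsilon_1)$. Suppose that $A^{\pi_{\omega_t}}(s,a_+)\ge\varepsilon_1$ for all $t$ in an interval $I$ of positive integers. Then $I$ is a union of at most $A$ intervals $[T,T']$, each satisfying*
$$T'-T\le\frac{8A^2Ue^{3AU}}{\eta\,\mu_{\min}\,\varepsilon_1},\qquad U=3T^2+\ell.$$

*Proof.* Restrict all vectors to the coordinates of state $s$, and use the subscript $+$ for $a_+$. Put $v_t=\theta_t-\theta_{t-1}$ and $f_t=\eta_{t+1}\nabla J(\omega_t)$. For some $b_t\in\{0,\beta_t\}$,
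$$v_{t+1}=b_tv_t+f_t,\qquad\omega_t=\theta_t+b_tv_t,\qquad\omega_{t+1}=\omega_t+f_t+b_{t+1}v_{t+1}.\tag{24}$$
By (2), the coordinates of $f_t$ sum to zero and have absolute value at most $1/8$. Hence the coordinates of $\omega_t$ sum to zero, $\|v_t\|_\infty\le t/8$ and $\|\theta_t\|_\infty\le t^2/8$.

Call an action $a\ne a_+$ *dominated* at time $t$ if
$$\omega_{t,a}\le\omega_{t,+}-\ell\quad\text{and}\quad v_{t,a}\le v_{t,+}.$$
For $t\in I$, (2) then gives $|f_{t,a}|\le f_{t,+}/(2A)$. By (24), the action is also dominated at time $t+1$. Thus $I$ splits into at most $A$ intervals on which the set of dominated actions is constant. Fix one of them, let $T$ be its first time, and let $t$ be any time in it.

Unrolling (24) as in (4) gives
$$\omega_t=\theta_T+hv_T+\sum_{k=T}^{t-1}g_kf_k,\qquad0\le h\le\tfrac32T,\qquad g_k\ge1.$$
Here $\|\theta_T+hv_T\|_\infty\le T^2$. Let $W_t=\sum_{k=T}^{t-1}g_kf_{k,+}\ge0$. Then $\omega_{t,+}\ge W_t-T^2$, and every dominated action has $\omega_{t,a}\ge-T^2-W_t/(2A)$.

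Now let $a\ne a_+$ be undominated, and let a tilde denote coordinate $a$ minus coordinate $+$. If $\tilde v_t\le0$, then $\tilde\theta_t\ge\tilde\omega_t>-\ell$. If $\tilde v_t>0$, then $\tilde\omega_t\ge\tilde\theta_t>\tilde\theta_{t-1}$. By induction, both $\tilde\theta_t$ and $\tilde\omega_t$ are at least $\min\{\tilde\theta_T,-\ell\}$. Hence $\omega_{t,a}\ge-U$.

Summing over the actions gives $0\ge W_t/2-AU$, so $W_t\le2AU$. Every logit is therefore at least $-2U$. Since the logits sum to zero, each is at most $2AU$. It follows that
$$\pi_{\omega_t}(a_+|s)\ge\frac{e^{-3AU}}A,\qquad f_{t,+}\ge\frac{\eta\,\mu_{\min}\,\varepsilon_1e^{-3AU}}{4A}.$$
This holds throughout the interval. Comparing it with $\sum_{k=T}^{t-1}f_{k,+}\le W_t\le2AU$ bounds $t-T$ as claimed. ∎

### D.2 Proof of Theorem 2

Set
$$M=A^S,\qquad\varepsilon_0=\frac\varepsilon{8\Gamma},\qquad\varepsilon_1=\frac\varepsilon{2\Gamma},\qquad r=\frac{\xi^2\varepsilon_0}{18SM^2}.$$

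**Step 1: A random $\mu$ separates value vectors.** With probability at least $1-\xi$, we have $\mu_{\min}\ge\xi/(3S^2)$, and all deterministic policies $\pi,\pi'$ satisfy
$$|V^\pi(\mu)-V^{\pi'}(\mu)|\le r\quad\Longrightarrow\quad\|V^\pi-V^{\pi'}\|_\infty\le\varepsilon_0.\tag{25}$$

The bound on $\mu_{\min}$ fails with probability at most $\xi/3$, because $\Pr(\mu(s)<x)\le Sx$.

For (25), write $\mu=X/\|X\|_1$, where $X$ has independent standard exponential coordinates. Markov's inequality gives $\Pr(\|X\|_1>3S/\xi)\le\xi/3$. If $\|z\|_\infty>\varepsilon_0$, then $\langle z,X\rangle$ has density at most $1/\varepsilon_0$, so
$$\Pr\big(|\langle z,X\rangle|\le3Sr/\xi\big)\le\frac{\xi}{3M^2}.$$
A union bound over the pairs of deterministic policies proves the claim. Fix such a $\mu$.

**Step 2: Rounding.** Let $\hat\pi_t$ choose, at each state, a most likely action of $\pi_{\omega_t}$. By (2), the advantage of that action has absolute value at most $AG_t/\mu_{\min}$. Applying (1) from each starting state gives
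$$\|V^{\hat\pi_t}-V^{\pi_{\omega_t}}\|_\infty\le\Lambda G_t,\qquad\Lambda=\Gamma A/\mu_{\min}.\tag{26}$$

**Step 3: Plateaus.** Put $r_0=\eta r^2/(256\Lambda^2)\le r/4$. For each deterministic policy $\pi$, let $I_\pi$ be the set of times $t\ge1$ for which both $J_t$ and $J_{t+1}$ are within $r_0$ of $V^\pi(\mu)$. By (23), $I_\pi$ is an interval, and $\Lambda G_t\le r/4$ on it.

By (26), the numbers $V^{\hat\pi_t}(\mu)$ for $t\in I_\pi$ are within $r$ of each other. By (25) and (26), the vectors $V^{\pi_{\omega_t}}$ then vary by at most $2\varepsilon_0$ in the sup norm on $I_\pi$. Every advantage therefore varies by at most $4\varepsilon_0=\varepsilon_1$ there.

Call a time *exceptional* if it lies in no $I_\pi$. Apart from $t=0$ and at most $M$ other times, an exceptional time has $J_t$ farther than $r_0$ from the value of every deterministic policy. Then $G_t>r_0/\Lambda$ by (26). By (23), the number of exceptional times is at most
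$$1+M+\frac{8\Gamma\Lambda^2}{\eta r_0^2}\le Y-2,$$
provided that the constant $C$ in the definition of $Y$ is large enough.

**Step 4: Counting.** Let $T^*\le\infty$ be the first time with $J^*-J_t\le\varepsilon$. Suppose that $I_\pi$ contains a time before $T^*$. By (1), some advantage exceeds $\varepsilon/\Gamma=2\varepsilon_1$ at that time. That advantage is at least $\varepsilon_1$ throughout $I_\pi$.

Consequently, the non-exceptional times before $T^*$ are covered by at most $MA$ intervals $[T,T']$ of the kind in Lemma 8. For $C$ large enough, $Y$ exceeds each of $A$, $\ell$ and $1/(\eta\mu_{\min}\varepsilon_1)$, and each of these intervals satisfies
$$T\le x\ \text{ and }\ x\ge Y\quad\Longrightarrow\quad T'\le\exp(\exp x)-Y.\tag{27}$$

Let $x_k=\exp^{(2k)}(Y)$, and suppose that $T^*>x_{MA}-1$. For $0\le k\le MA$, the window $(x_k-Y,\,x_k-1]$ contains $Y-1$ integers, all smaller than $T^*$. It therefore meets one of the covering intervals. By (27), no covering interval meets two windows. There are $MA+1$ windows, which is a contradiction.

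Hence $T^*+1\le\exp^{(2MA)}(Y)$. By (23), $J(\theta_t)\ge J_{T^*}\ge J^*-\varepsilon$ for all $t\ge T^*+1$. ∎
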